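# What Synthetic Features Cannot Send: Hidden Momentum and the Loss of Linear Speedup in E-3SFC

Claude

*Autonomous unpublished manuscript*

**Abstract.** E-3SFC compresses a federated model update into synthetic data whose gradient approximates the update, and stores the remainder in an error-feedback memory. We ask what becomes of the part of the update that no synthetic data can express. On ReLU and weight-normalized networks, such a part appears as soon as clients take two local steps. We prove that it returns as momentum. With an unlimited budget and an exact solver, E-3SFC is exactly a heavy-ball method whose momentum is driven by client heterogeneity. We derive the small-step limit of this momentum and of the training loss near a minimizer. On normalized networks, we obtain a closed-form loss level that neither more clients nor larger batches can remove, so linear speedup fails. On balanced two-layer ReLU networks, we determine the round at which the loss rises. Finally, we show that one projection of the memory restores the usual noise level at every budget, without additional communication.

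**Index Terms:** Federated Learning, Gradient Compression, Error Feedback, Scaling Symmetry.

## I. Introduction

Federated learning (FL) [1] trains a shared model without collecting the clients' data, and communication is one of its main costs. Zhou et al. [2], [3] reduce this cost by using the model as a decoder. A sender transmits synthetic features, and the receiver recovers an update by one backward pass. Their algorithm, E-3SFC, does this on both the uplink and the downlink, and carries the residual forward by error feedback (EF).

EF rests on the expectation that whatever is withheld now will be sent later. A model used as a decoder violates this expectation. If rescaling a neuron leaves the network unchanged, then every gradient, on every dataset, is orthogonal to the rescaling direction. A local update, however, adds gradients taken at different weights, and it generally has a component in that direction. No budget can transmit this component.

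This paper asks: **what does error feedback do with the part of the update that can never be sent?**

Our contributions are as follows.

1. We show that the stored part becomes the coefficient of a heavy-ball momentum term (Theorem IV.2). We derive limit equations for this coefficient and for the loss, for networks of any depth (Theorem V.3).
2. We determine the cost of this momentum. On normalized networks, with $N$ clients, $K\ge2$ local steps, batch size $b$ and the standard learning rate, the average excess loss over $T$ rounds is at least of order $\zeta/\sqrt T$. Here $\zeta$ measures heterogeneity, and the expected factor $1/\sqrt{NKb}$ is absent (Corollary V.6.1). On ReLU networks, we identify a critical round (Theorem V.5).
3. We prove that deleting the unsendable part of the memory removes the momentum at every budget. On normalized networks, this restores the factor $1/\sqrt{NKb}$ (Theorem V.6).

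Section II reviews related work and Section III formulates the problem. Section IV describes the mechanism and the remedy, Section V gives the long-run analysis, and Section VI concludes. Proofs are in the Appendix.

## II. Related Work

**Synthetic messages.** Earlier methods decode synthetic data by several training steps [4], [5], whereas 3SFC uses one [2]. The analysis in [3] assumes a bound on the compression error and gives upper bounds containing a term that does not vanish with the learning rate. That paper also suggests that sufficiently large synthetic features could make compression lossless.

**Error feedback.** Standard analyses require the compressor to capture a fixed fraction of every vector [6], [7]. Under assumptions of this type, linear speedup with local steps [8] and tight worst-case guarantees [9] are known. Our decoder captures nothing in certain directions. Modoranu et al. [10] observe that the EF memory grows linearly outside a fixed low-rank subspace. Nakamori et al. [11] describe the residual of a low-rank optimizer as an implicit momentum, with a coefficient set by its tracking error. These are the closest precedents that we know.

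**Symmetry.** The orthogonality relation we use, and its effect on SGD, are well known [12]–[15]. Our remedy follows the idea of AdamP [16], which removes the radial component of an optimizer's update.

**Local steps and slow dynamics.** Second-order expansions of local training appear in [17], [18]. For strongly convex FedAvg, heterogeneity shifts the solution by $O(K\eta)$ at learning rate $\eta$ [19], which costs $O(K^2\eta^2)$ in loss. The time scale $\eta^{-2}$ near a manifold of minimizers is studied in [20], [21]. Our averaging argument uses quadratic correctors in the manner of [22].

In the mechanism studied here, the stored vector is itself the momentum coefficient, and it makes heterogeneity cost first order in $\eta$. To our knowledge, neither this mechanism nor the resulting loss formulas have appeared before.

## III. Problem Formulation

There are $N$ clients with finite datasets $D_i$. Let $F(D,w)$ be the mean loss of weights $w\in\mathbb R^d$ on data $D$. Put $f_i=F(D_i,\cdot)$ and $f=\frac1N\sum_i f_i$.

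In round $t$, every client starts from $w_t$ and takes $K$ SGD steps with learning rate $\eta$. Each batch consists of $b$ examples drawn independently with replacement. Let $g_{i,t}$ be $w_t$ minus the client's final weights. Put $g_t=\frac1N\sum_i g_{i,t}$ and $\gamma=K\eta$.

To compress a target $u$, a sender chooses synthetic data and a scale $s$, which decode to $c=\mathcal C(u)=s\nabla F(D_{syn},w_t)$. The scale is fitted by least squares, so
$$\langle c,u\rangle=\|c\|^2. \tag{1}$$
With index $0$ for the server and all memories initially zero, E-3SFC performs
$$
\begin{aligned}
c_{i,t}&=\mathcal C(e_{i,t}+g_{i,t}), & e_{i,t+1}&=e_{i,t}+g_{i,t}-c_{i,t},\\
c_t&=\mathcal C(e_{0,t}+\bar c_t), & e_{0,t+1}&=e_{0,t}+\bar c_t-c_t,
\end{aligned} \tag{2}
$$
and sets $w_{t+1}=w_t-c_t$. Here $\bar c_t=\frac1N\sum_{i\ge1}c_{i,t}$. The compressor may be randomized and may differ between senders and rounds.

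The total memory is $e_t=e_{0,t}+\frac1N\sum_{i\ge1}e_{i,t}$. As in [6], the virtual model $v_t=w_t-e_t$ satisfies
$$v_{t+1}=v_t-g_t. \tag{3}$$

Let $\mathfrak g$ be a linear space of diagonal matrices such that $F(D,e^Qw)=F(D,w)$ for every $Q\in\mathfrak g$ and every real or synthetic $D$. There are two main examples.

- For a **ReLU neuron**, $Q$ is $+1$ on its incoming weights and bias, and $-1$ on its outgoing weights.
- For a **weight-normalized neuron**, $Q$ is the coordinate projection onto its normalized weights.

Differentiating the invariance gives
$$\langle Qw,\nabla F(D,w)\rangle=0. \tag{4}$$
Every decoded message therefore lies in the *visible space* $\mathcal V_w=(\mathfrak gw)^\perp$. Let $P_w$ be the orthogonal projection onto this space, and write $P_t=P_{w_t}$.

We call a link *ideal* if $\mathcal C(u)=P_tu$. No budget or solver can approximate $u$ better. If per-example gradients span $\mathcal V_w$, then $\dim\mathcal V_w$ synthetic examples with free labels give an ideal link under the squared loss. One-way 3SFC is the case of an ideal downlink.

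Gradient noise and heterogeneity are measured by
$$
\Sigma(w)=\frac1{N^2Kb}\sum_i\operatorname{Cov}_{\omega\sim D_i}\nabla F(\omega,w),\qquad
Z(w)=\frac{K-1}{KN}\sum_i\nabla f_i(w)\nabla f_i(w)^\top. \tag{5}
$$
Replicating the clients or enlarging the batches shrinks $\Sigma$ and leaves $Z$ unchanged.

## IV. Methodology

### A. The Part That Cannot Be Sent

**Lemma IV.1 (Unsendable Component).** Let $\Delta_0,\dots,\Delta_{K-1}$ be the local steps of client $i$, so that $g_{i,t}=\sum_k\Delta_k$. For every $Q\in\mathfrak g$,
$$\langle Qw_t,g_{i,t}\rangle=\sum_{j<k}\langle Q\Delta_j,\Delta_k\rangle.$$
If the losses are $C^2$ near $w_t$, then, conditionally on the past,
$$\mathbb E_t\langle Qw_t,g_t\rangle=\tfrac12\gamma^2\operatorname{tr}(QZ(w_t))+O(\gamma^3). \tag{6}$$

Lossless compression is thus impossible whenever the displayed sum is nonzero. For heterogeneous clients, the leading term of (6) persists at a minimizer of $f$.

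### B. Hidden Momentum

**Theorem IV.2.** Put $u_t=P_t(e_t+g_t)$, and choose $\Lambda'_t\in\mathfrak g$ with $(I-P_t)(e_t+g_t)=\Lambda'_tw_t$. At every budget,
$$P_{t+1}e_{t+1}=P_{t+1}(u_t-c_t+\Lambda'_tc_t). \tag{7}$$
If both links are ideal, then for $t\ge1$,
$$w_{t+1}=w_t-P_tg_t+P_t\Lambda'_{t-1}(w_t-w_{t-1}). \tag{8}$$

Equation (8) is a heavy-ball iteration. Each step tilts the visible space and exposes a piece of the memory proportional to that step, which is then sent in the next round.

### C. Projected Error Feedback and Its Complexity

In *projected EF*, a sender with target $u$ stores
$$P_tu-\mathcal C(u)\qquad\text{in place of}\qquad u-\mathcal C(u).$$
The message format and size are unchanged. For normalized networks and two-layer ReLU networks, the projection takes $O(d)$ operations. For deep ReLU networks, it requires a linear system with one unknown per hidden neuron.

## V. Theoretical Analysis

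We fix the problem, let $\gamma\to0$, and follow the algorithm for order $\gamma^{-2}$ rounds.

**Assumption V.1 (Nondegenerate Minimizer).** Training starts at a minimizer $w^*$ of $f$, near which every training example has a $C^3$ loss. The map $Q\mapsto Qw^*$ is injective on $\mathfrak g$. Both $\nabla^2f(w^*)$ and $\Sigma(w^*)$ are positive definite on $\mathcal V_{w^*}$.

**Assumption V.2 (Progress on the Visible Part).** For some $\delta>0$, every message satisfies $\|\mathcal C(u)\|^2\ge\delta\|P_tu\|^2$.

Assumption V.1 implies that the training gradients span $\mathcal V_w$. Hence, near any compact part of the orbit $\mathcal W=\{e^Qw^*:Q\in\mathfrak g\}$, Assumption V.2 holds with a budget of one example. It suffices to match the absolute cosine of the best training example.

To construct instances of Assumption V.1, take a network $h$ and finitely many inputs whose gradients $\nabla h(w^*,\mathsf x)$ span $\mathcal V_{w^*}$. Use the squared loss, and give client $i$ both labels $h(w^*,\mathsf x)+\epsilon_i(\mathsf x)\pm1$, where $\sum_i\epsilon_i=0$. Such inputs exist for two-layer ReLU networks with nonzero output weights and pairwise nonparallel hidden weights, with or without weight normalization. Indeed, suppose that a perturbation preserves all outputs to first order. Comparing the linear pieces across each neuron's hyperplane shows that it only rescales neurons.

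For $w_t$ near $\mathcal W$, let $m_t$ be the unique point of $\mathcal W$ with $\langle Qm_t,m_t\rangle=\langle Qw_t,w_t\rangle$ for all $Q\in\mathfrak g$. The Appendix shows that it is well defined. Write
$$w_t=m_t+x_t,\qquad v_t=(I-\Lambda_t)m_t+y_t,\qquad \Lambda_t\in\mathfrak g,\quad y_t\in\mathcal V_{m_t}. \tag{9}$$

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $M=P_m\Lambda P_m$ | Momentum operator |
| $R=(I-M)^{-1}$ | Amplification of the learning rate |
| $H,\Sigma,Z$ | $\nabla^2f$ and the matrices in (5), evaluated at $m$ |
| $\mathcal L_T=\frac1T\sum_{t<T}(f(w_t)-f(w^*))$ | Average excess loss |
| $J_t=\gamma\sum_{s<t}(f(w_s)-f(w^*))$ | Rescaled cumulative excess loss |
| $G_t=\sum_{s<t}c_sc_s^\top$ | Cumulative second moment of the steps |

Fix $\bar\tau>0$ and a compact neighborhood $\mathcal K$ of $(w^*,0)$ in $\mathcal W\times\mathfrak g$ on which $M\prec I$. When the uplink is ideal, we require $\|M\|<1$ on $\mathcal K$. Let $\nu$ be the first round at which
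$$(m_t,\Lambda_t)\notin\mathcal K,\qquad\text{or}\qquad\|x_t\|+\|y_t\|>\gamma^{1/5},\qquad\text{or}\qquad\gamma^2t\ge\bar\tau.$$

**Assumption V.3 (Bounded Steps).** For some $\kappa$ independent of $\gamma$, we have $\|w_{t+1}-w_t\|\le\kappa\gamma$ for all $t<\nu$.

This is a pathwise counterpart of the compression-error assumption in [3], which also keeps decoded messages at the order of the learning rate.

**Lemma V.1 (Bounded Steps).** Under Assumptions V.1 and V.2, Assumption V.3 holds for small $\gamma$ in each of these cases:

1. Both budgets are arbitrary, and $\bar\tau$ is below a positive constant independent of $\gamma$.
2. The uplink is ideal, and the downlink budget and $\bar\tau$ are arbitrary.

**Lemma V.2 (Bounded Visible Memory).** Under Assumptions V.1–V.3, $P_te_t=O(\gamma)$ for $t\le\nu$.

Interpolate $(m_t,\Lambda_t,J_t,G_t)$ in the slow time $\tau=\gamma^2t$, and freeze it after round $\nu$. A *limit run* is a subsequential weak limit of this path together with its duration $\gamma^2\nu$. Let $X\succeq0$ be the solution on $\mathcal V_m$ of
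$$RHX+XHR=R\Sigma R. \tag{10}$$
It exists and is unique because $RH$ has positive spectrum on $\mathcal V_m$.

**Theorem V.3 (Slow Law).** Under Assumptions V.1–V.3, the rescaled paths are tight. Almost surely, every limit run is Lipschitz and ends only at time $\bar\tau$ or on $\partial\mathcal K$. Put $\ell=\dot J$ and $\Gamma=\dot G$. For almost every $\tau$ during the run, $\Gamma=P_m\Gamma P_m\succeq0$, and for every $Q\in\mathfrak g$,
$$\ell=\tfrac14\operatorname{tr}(R\Sigma), \tag{11}$$
$$\Big\langle Qm,\frac{d}{d\tau}\big[(I-\Lambda)m\big]\Big\rangle=\operatorname{tr}(QHX)-\tfrac12\operatorname{tr}(QZ), \tag{12}$$
$$\frac d{d\tau}\langle Qm,m\rangle=\operatorname{tr}(Q\Gamma). \tag{13}$$
In addition,
$$\operatorname{tr}((I+M)\Gamma)=4\ell\ \ \text{if the uplink is ideal},\qquad \Gamma=M\Gamma M+\Sigma\ \ \text{if both links are ideal}. \tag{14}$$

The locally averaged excess loss is therefore $\gamma\ell$. Budgets, schedulers and solvers enter (11)–(13) only through $\Gamma$.

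From here on, Assumptions V.1 and V.2 are in force, and $\mathcal K$ is taken sufficiently large.

We first consider *normalized networks*, for which $\mathfrak g$ is spanned by projections $\Pi_j$ onto disjoint blocks of dimension at least two. The depth is arbitrary. Write
$$\Lambda=\sum_j\beta_j\Pi_j,\qquad q_j=\|\Pi_jm\|^2,\qquad s_j=q_j\operatorname{tr}(\Pi_j\Sigma),\qquad z_j=q_j\operatorname{tr}(\Pi_jZ).$$
The noise $s_j>0$ and the heterogeneity $z_j\ge0$ are constant along $\mathcal W$. By (11), block $j$ contributes $\ell_j=s_j/(4q_j(1-\beta_j))$ to $\ell$. Put $\zeta=\sum_j\sqrt{z_j}$ and $\bar q=\sum_jq_j(0)$.

**Theorem V.4 (Normalized Networks).** In each case below, every limit run lasts until $\bar\tau$.

(a) For arbitrary budgets, suppose that Assumption V.3 holds with $\kappa$ independent of $\mathcal K$. Then for every block,
$$J(\tau)\ge\frac{z_j\,q_j(0)^{1/2}}{4\,q_j(\tau)^{3/2}}\,\tau-\frac{q_j(0)}2.$$

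(b) If the uplink is ideal and $s_j\le z_j$ for all $j$, then at every downlink budget,
$$J(\tau)\ge\tfrac14\big(\zeta\sqrt{\tau/2}-\bar q\big).$$

(c) If both links are ideal, the limit is deterministic and solves
$$q_j^2\dot\beta_j=\frac{z_j}2-\frac{s_j\beta_j}{1-\beta_j^2},\qquad q_j\dot q_j=\frac{s_j}{1-\beta_j^2}.$$
As $\tau\to\infty$,
$$\beta_j\to\frac{z_j}{s_j+\sqrt{s_j^2+z_j^2}},\qquad q_j\ell_j\to\frac{s_j+z_j+\sqrt{s_j^2+z_j^2}}8. \tag{15}$$

**Remark V.4.1.** For $K=1$, we have $z_j=0$, and (15) gives the usual level $s_j/4$. If $z_j>0$ and the noise tends to zero, the momentum tends to one and amplifies the remaining noise. The excess loss due to block $j$ then approaches
$$\frac{(K-1)\eta}{4N}\sum_i\|\Pi_j\nabla f_i(m)\|^2.$$

For a general network, including a deep ReLU network, define $\Lambda^*\in\mathfrak g$ by
$$\langle Qw^*,\Lambda^*w^*\rangle=\tfrac12\operatorname{tr}(QZ(w^*))\qquad\text{for all }Q\in\mathfrak g,$$
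and put $M^*=P_{w^*}\Lambda^*P_{w^*}$.

**Theorem V.5 (Critical Time).** Suppose that the uplink is ideal and $\lambda_{\max}(M^*)>-\lambda_{\min}(M^*)$. Put $\tau^*=1/\lambda_{\max}(M^*)$. For every $\epsilon\in(0,1)$, there are $C,J_*>0$, independent of $b$ and $\delta$, such that the following hold with $\bar\tau=(1+\epsilon)\tau^*$.

(a) If $b\ge C$, every limit run lasts at least until $(1-\epsilon)\tau^*$, and $\ell\le C/b$ up to that time.

(b) For every $b$ and every $L>0$, every limit run reaches $J\ge J_*$ or $\ell\ge L$ by time $(1+\epsilon)\tau^*$.

**Corollary V.5.1 (Two-Layer ReLU Networks).** Let $h(w,\mathsf x)=\sum_j\alpha_j\max(0,\langle\theta_j,\mathsf x\rangle)$ have input dimension at least two, with $|\alpha_j|=\|\theta_j\|$ at $w^*$. Let $K\ge2$, and let both links be ideal. Write $\nabla_j^\perp f_i$ for the component of $\nabla_{\theta_j}f_i(w^*)$ orthogonal to $\theta_j$, and suppose that these components are not all zero. Put
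$$T^*=\min_j\frac{4N\|\theta_j\|^2}{K(K-1)\eta^2\sum_i\|\nabla_j^\perp f_i\|^2}.$$
For every $\epsilon\in(0,1)$, there is $C$ such that for every $b\ge C$, with probability tending to one as $\eta\to0$,
$$\mathcal L_{\lceil(1-\epsilon)T^*\rceil}\le\frac{C\gamma}b,\qquad\mathcal L_{\lceil(1+\epsilon)T^*\rceil}\ge\frac\gamma C.$$

**Theorem V.6 (Projected EF).** With projected EF, Assumption V.3 holds for all budgets and all $\bar\tau$. The rescaled paths are tight, and every limit run satisfies
$$\Lambda=0,\qquad\ell=\tfrac14\operatorname{tr}\Sigma(m).$$
On normalized networks, it lasts until $\bar\tau$ and has $\ell\le\frac14\operatorname{tr}\Sigma(w^*)$.

**Corollary V.6.1 (Linear Speedup).** Train a normalized network with $\eta=\sqrt{Nb/(KT)}$. Let $\sigma^2=NKb\operatorname{tr}\Sigma(w^*)$ be the mean per-example gradient variance. As $T\to\infty$, E-3SFC with an ideal uplink and $s_j\le z_j$ for all $j$ satisfies
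$$\sqrt T\,\mathcal L_T\ge\frac\zeta{4\sqrt2}-\frac{\bar q}{4\sqrt{NKb}}-o_{\mathbb P}(1).$$
With projected EF and arbitrary budgets,
$$\sqrt T\,\mathcal L_T\le\frac{\sigma^2}{4\sqrt{NKb}}+o_{\mathbb P}(1).$$

**Discussion.** If all $z_j>0$, replicating clients or enlarging batches eventually gives $s_j\le z_j$, while leaving $\zeta$ and $\sigma$ fixed. The ratio between the two losses in Corollary V.6.1 is therefore unbounded. This does not contradict [3], whose bounds contain a term independent of $\eta$.

The long-run results are asymptotic, start at a nondegenerate minimizer, and assume full participation. For the original algorithm with a lossy uplink, Assumption V.3 remains a hypothesis beyond the initial interval of Lemma V.1. We make no claim about uncompressed FedAvg, which applies the unsendable component directly to the weights and thereby changes their scale.

**Insight.** The friction $1-\beta_j$ behaves like the control variable of a Nosé–Hoover thermostat [23]. In Theorem V.4(c), it falls until the mean squared step of the block balances the input from heterogeneity. A larger budget or a more accurate solver cannot prevent this, since it already happens with ideal links.

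## VI. Conclusion

Single-step synthetic features cannot express the component of a multi-step update along a scaling symmetry. Error feedback converts this component into momentum, which makes heterogeneity a first-order source of loss and removes linear speedup on normalized networks. Projecting the memory removes the effect at every budget.

Two questions remain open: whether the steps stay bounded over long horizons with a lossy uplink, and what changes under client sampling. The size of the effect at practical learning rates also needs experimental study, which we have not carried out.

## Appendix

### Proof of Lemma IV.1

The step $\Delta_k$ is a multiple of a gradient at $w_t-\sum_{j<k}\Delta_j$. By (4),
$$\langle Qw_t,\Delta_k\rangle=\sum_{j<k}\langle Q\Delta_j,\Delta_k\rangle.$$
Summing over $k$ gives the identity. Up to $O(\gamma^2)$, the steps are conditionally independent with mean $\eta\nabla f_i(w_t)$. There are $\binom K2$ pairs, which gives (6). ∎

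### Proof of Theorem IV.2

We have $e_{t+1}=\Lambda'_tw_t+u_t-c_t$ and $w_t=w_{t+1}+c_t$. Since $P_{t+1}\Lambda'_tw_{t+1}=0$, equation (7) follows.

With an ideal uplink, the visible part of the server's target is exactly $u_t$. If the downlink is also ideal, then $c_t=u_t$. Hence $c_{t+1}=P_{t+1}(g_{t+1}+\Lambda'_tc_t)$, which is (8). ∎

### Preliminaries for Section V

Constants in $O(\cdot)$ are deterministic and independent of $\gamma$ and $t$. Unless stated otherwise, they may depend on all other fixed data, and estimates are for $t<\nu$.

The symmetry gives $\nabla F(D,e^Qw)=e^{-Q}\nabla F(D,w)$. Thus $H$ and $\Sigma$ have kernel $\mathfrak gm$ and are positive definite on $\mathcal V_m$ throughout $\mathcal W$. The projection $P_w$ is smooth near $\mathcal W$.

Consider $\phi(Q)=\frac12\|e^Qw^*\|^2$, and put $m=e^Qw^*$. In a nonzero direction $Q'$, the first derivative of $\phi$ is $\langle Q'm,m\rangle$ and the second is $2\|Q'm\|^2>0$. So $\nabla\phi$ is a diffeomorphism onto an open set. Hence $m_t$ is a well-defined smooth function of the quantities $\langle Qw_t,w_t\rangle$.

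Since $c_t\in\mathcal V_{w_t}$,
$$\langle Qm_{t+1},m_{t+1}\rangle-\langle Qm_t,m_t\rangle=\langle Qc_t,c_t\rangle,\qquad m_{t+1}-m_t=O(\|c_t\|^2). \tag{16}$$
The pair $(\Lambda,y)$ is a smooth function of $(m,v)$, and (9) gives
$$e_t=\Lambda_tw_t+(I-\Lambda_t)x_t-y_t. \tag{17}$$
Expanding the local steps gives
$$g_t=\gamma\nabla f(w_t)+\gamma\xi_t+O(\gamma^2), \tag{18}$$
where $\xi_t$ is bounded, with conditional mean zero and covariance $\Sigma(w_t)$.

Now take any sender, with memory $e'_t$, inflow $g'_t$ and visible target $u'_t=P_t(e'_t+g'_t)$. By (1), its message has norm at most $\|u'_t\|$, and $\|e'_{t+1}\|\le\|e'_t+g'_t\|$. Assumption V.2 gives $\|P_te'_{t+1}\|\le\sqrt{1-\delta}\,\|u'_t\|$. Therefore
$$\|u'_{t+1}\|\le\sqrt{1-\delta}\,\|u'_t\|+\|g'_{t+1}\|+C\|c_t\|\|e'_{t+1}\|, \tag{19}$$
$$\|e'_{t+1}\|^2\le\|e'_t\|^2+2\|u'_t\|\|g'_t\|+2\|e'_t+g'_t\|\,\|(I-P_t)g'_t\|. \tag{20}$$
For a client, $g'_t=O(\gamma)$, and $(I-P_t)g'_t=O(\gamma^2)$ by Lemma IV.1. For the server, $g'_t=\bar c_t\in\mathcal V_{w_t}$.

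### Proof of Lemma V.1

*Case 1.* Suppose that all memories have norm at most $\epsilon_0$ through round $t$, and that $\|c_s\|\le\kappa\gamma$ for $s<t$. Iterate (19), first for the clients and then for the server. This gives
$$\|u'_s\|\le C_0(1+\epsilon_0\kappa)\gamma\qquad(s\le t),$$
where $C_0\ge1$ is independent of $\epsilon_0$ and $\kappa$.

Choose $\kappa=2C_0$ and $\epsilon_0=1/\kappa$. Then $\|c_t\|\le\kappa\gamma$. By (20), each squared memory norm grows by at most $C_1\gamma^2$ per round. The induction therefore continues while $C_1\gamma^2t\le\epsilon_0^2$.

*Case 2.* Put $r_t=P_te_t$ and $\varepsilon=\gamma^{1/5}$. By (17), $u_t=O(\varepsilon)$ and $\Lambda'_t=\Lambda_t+O(\varepsilon)$. Since the uplink is ideal,
$$\langle c_t,u_t\rangle=\|c_t\|^2\ge\delta\|u_t\|^2.$$
In particular, $c_t=O(\varepsilon)$, so (3) and (16) give $R_{t+1}-R_t=O(\varepsilon)$. Equation (7) becomes
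$$r_{t+1}=u_t-(I-M_t)c_t+O(\varepsilon\|u_t\|). \tag{21}$$
Write $|u|_t^2=\langle u,R_tu\rangle$. Expanding (21), and using $R_t(I-M_t)=I$, gives
$$|r_{t+1}|_{t+1}^2=|u_t|_t^2-\langle c_t,(I+M_t)c_t\rangle+O(\varepsilon\|u_t\|^2). \tag{22}$$
Both $I+M$ and $I-M$ are uniformly positive definite on $\mathcal K$. Hence, for some $\lambda>0$ and all small $\gamma$,
$$|r_{t+1}|_{t+1}\le(1-\lambda)|u_t|_t\le(1-\lambda)|r_t|_t+O(\gamma).$$
Since $r_0=0$, it follows that $r_t$, $u_t$ and $c_t$ are $O(\gamma)$. ∎

### Proof of Lemma V.2

For a client, put $E_t=1+\max_{s\le t}\|e'_s\|$. Assumption V.3 and (19) give $\|u'_t\|\le C\gamma E_t$. Summing (20) then gives $(E_t-1)^2\le C(\bar\tau+1)E_t$, so $E_t=O(1)$.

Thus the client's visible target, message and visible residual are $O(\gamma)$. The server's inflow is then $O(\gamma)$, and the same argument applies to the server. Finally,
$$P_{t+1}e_{t+1}=P_te_{t+1}+(P_{t+1}-P_t)e_{t+1}=O(\gamma).\qquad∎$$

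### Proof of Theorem V.3

**Step 1: Expansions.** Put $a_t=\|y_t\|+\sqrt\gamma$. We omit the index $t$ where possible.

The definition of $m$ gives $2\langle Qm,x\rangle=-\langle Qx,x\rangle$, so $P_mx=x+O(\|x\|^2)$. Projecting (17) and applying Lemma V.2 gives
$$(I-M)x-y=O\big(\gamma+\|x\|(\|x\|+\|y\|)\big).$$
Since $x,y=o(1)$, this implies
$$x=Ry+O(a^2). \tag{23}$$
All variables move by $O(\gamma)$ per round, so (23) also holds at $t=\nu$. From (18),
$$\mathbb E_tg=\gamma Hx+O(\gamma a^2),\qquad\mathbb E_tgg^\top=\gamma^2\Sigma+O(\gamma a^3). \tag{24}$$
Since $y=P_m(v-m)$, equations (3) and (16) give
$$y_{t+1}=y_t-P_{m_t}g_t+O(\gamma^2). \tag{25}$$
By Lemma IV.1, we also have
$$\langle Qm_t,v_{t+1}-v_t\rangle=-\langle Qw_t,g_t\rangle+\langle Qx_t,g_t\rangle=O(\gamma a_t). \tag{26}$$
The point $m$ and the numbers $p(Q)=\langle Qm,v\rangle=\langle Qm,(I-\Lambda)m\rangle$ determine $\Lambda$ smoothly. Hence $\Lambda_{t+1}-\Lambda_t=O(\gamma a_t)$.

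For a smooth symmetric matrix function $A(m,\Lambda)$, put $U=\langle Ry,ARy\rangle$. The change of $RAR$ in one round contributes only $O(\gamma a^3)$ to $U$. By (23)–(25), $U_{t+1}-U_t=O(\gamma a)$ and
$$\mathbb E_t[U_{t+1}-U_t]=-\gamma\langle x,(ARH+HRA)x\rangle+\gamma^2\operatorname{tr}(AR\Sigma R)+O(\gamma a^3). \tag{27}$$

**Step 2: The fluctuations stay small.** Take $A=I-M$, so that $ARH+HRA=2H$. Then $W=U+\gamma$ is comparable to $a^2$. Since $a=o(1)$, equations (23) and (27) give, for some $\lambda>0$,
$$\mathbb E_t[W_{t+1}-W_t]\le-\lambda\gamma W_t+C\gamma^2.$$
Together with $(W_{t+1}-W_t)^2\le C\gamma^2W_t$, this gives
$$\mathbb E_t[W_{t+1}^2-W_t^2]\le-\lambda\gamma W_t^2+C\gamma^3.$$
Summing up to $\nu=O(\gamma^{-2})$ yields
$$\mathbb Ea_\nu^4=O(\gamma),\qquad\mathbb E\sum_{t<\nu}a_t^4=O(1).$$
By (23) and Markov's inequality, $\|x_\nu\|+\|y_\nu\|>\gamma^{1/5}$ has probability $O(\gamma^{1/5})$.

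Hölder's inequality also gives
$$\gamma\,\mathbb E\sum_{t<\nu}a_t^3=O(\sqrt\gamma),\qquad\gamma^2\,\mathbb E\sum_{t<\nu}a_t^2=O(\gamma).$$
Thus partial sums of terms of size $O(\gamma a^3)$ tend to zero uniformly in probability. By Doob's inequality, so do partial sums of martingale differences of size $O(\gamma a)$. We write $\simeq$ when two partial sums differ by an error that tends to zero in this sense.

**Step 3: Averaging.** Let $\Phi(m,\Lambda)$ be smooth and symmetric. Solve $ARH+HRA=P_m\Phi P_m$ on $\mathcal V_m$. The solution is smooth, and (10) gives $\operatorname{tr}(AR\Sigma R)=\operatorname{tr}(\Phi X)$. Since $U=o(1)$, summing (27) gives
$$\gamma\sum\langle x,\Phi x\rangle\simeq\gamma^2\sum\operatorname{tr}(\Phi X). \tag{28}$$

Multiplying (10) by $R^{-1}$ and taking traces gives $\operatorname{tr}(HX)=\frac12\operatorname{tr}(R\Sigma)$. Also, $f(w)-f(w^*)=\frac12\langle x,Hx\rangle+O(a^3)$. Taking $\Phi=H$ therefore gives
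$$J_t\simeq\gamma^2\sum\tfrac14\operatorname{tr}(R\Sigma). \tag{29}$$

By (6) and (24), the conditional mean of (26) is
$$\gamma\langle Qx,Hx\rangle-\tfrac12\gamma^2\operatorname{tr}(QZ)+O(\gamma a^3).$$
Apply (28) with $\Phi=(QH+HQ)/2$, and use $v_{s+1}=(I-\Lambda_s)m_s+o(1)$. This gives
$$p_t(Q)-p_0(Q)\simeq\gamma^2\sum\big[\operatorname{tr}(QHX)-\tfrac12\operatorname{tr}(QZ)\big]+\sum\big\langle Q(m_{s+1}-m_s),(I-\Lambda_s)m_s\big\rangle. \tag{30}$$

**Step 4: The limit.** By Assumption V.3 and (16), $m$ and $G$ are uniformly Lipschitz in slow time. By (29) and (30), so are $J$ and $p$, up to uniformly vanishing errors. This proves tightness and the Lipschitz property, including for $\Lambda$.

Along a convergent subsequence, the Skorokhod representation gives uniform convergence almost surely. The sums then converge to the corresponding integrals. For the last sum in (30), this uses the uniformly bounded variation of $m$. Equations (29), (30) and (16) give (11), (12) and (13), respectively.

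Since $c_t=P_{m_t}c_t+o(\gamma)$, we have $\Gamma=P_m\Gamma P_m\succeq0$. Step 2 gives the claim about how a run ends.

**Step 5: Ideal links.** For an ideal uplink, $u_t=r_t+P_tg_t$, and (24) gives
$$\mathbb E_t|u_t|_t^2=|r_t|_t^2+\gamma^2\operatorname{tr}(R\Sigma)+o(\gamma^2).$$
Summing (22) yields $\sum\langle c,(I+M)c\rangle\simeq\gamma^2\sum\operatorname{tr}(R\Sigma)$. This is the first part of (14).

If both links are ideal, (21) gives $c_{t+1}=M_tc_t+P_{t+1}g_{t+1}+o(\gamma)$. Hence
$$\mathbb E_{t+1}c_{t+1}c_{t+1}^\top=M_tc_tc_t^\top M_t+\gamma^2\Sigma+o(\gamma^2).$$
Summation gives the second part. ∎

### Proof of Theorem V.4

Suppose that $\tilde Q=P_mQP_m$ commutes with $M$. Multiplying (10) by $\tilde QR^{-1}$ and taking traces gives
$$\operatorname{tr}(QHX)=\tfrac12\operatorname{tr}(\tilde QR\Sigma). \tag{31}$$
If both links are ideal, then $\Gamma=\sum_{k\ge0}M^k\Sigma M^k$, so also
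$$\operatorname{tr}(Q\Gamma)=\operatorname{tr}\big(\tilde Q(I-M^2)^{-1}\Sigma\big). \tag{32}$$

Take $Q=\Pi_j$, and drop the index $j$ except on $\ell_j$. Equation (13) gives $\dot q\ge0$, and (31) gives $\operatorname{tr}(QHX)=2\ell_j$. Thus (12) reads
$$\sqrt q\,\frac d{d\tau}\big[(1-\beta)\sqrt q\big]=-q\dot\beta+\frac{1-\beta}2\dot q=2\ell_j-\frac z{2q}. \tag{33}$$
For $V=(1-\beta)^2q$, this becomes $\dot V=(s-(1-\beta)z)/q$. The derivative is positive whenever $(1-\beta)z<s$, and it never exceeds $s/q(0)$. Since $q\ge q(0)$,
$$q(0)\min(1,s/z)^2\le V\le q(0)+s\tau/q(0). \tag{34}$$

*(a)* We have $q\le q(0)+\kappa^2\tau$. Together with (34), this confines the run to a fixed compact set on which $M\prec I$. So it lasts until $\bar\tau$.

Divide (33) by $\sqrt q$, integrate, and use $\beta<1$:
$$\int_0^\tau\frac{2\ell_j}{\sqrt q}\ge\int_0^\tau\frac z{2q^{3/2}}-\sqrt{q(0)}.$$
Since $q$ is nondecreasing and $\ell\ge\ell_j$, the claim follows.

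*(b)* If $\beta<0$, then $2\ell_j<z/(2q)$, so (33) gives $\dot\beta>0$. Hence every $\beta_j$ stays nonnegative. By (13) and (14),
$$\sum_j\dot q_j\le\operatorname{tr}\Gamma\le4\ell,\qquad\text{so}\qquad\sum_jq_j(\tau)\le\bar q+4J(\tau). \tag{35}$$
By (34), $\ell_j=s/(4\sqrt{qV})\le z/(4q(0))$. The unnormalized coordinates contribute a constant to $\ell$. Thus $\ell$ is bounded, (35) bounds $q$, and (34) bounds $1-\beta$ from below. The run therefore lasts until $\bar\tau$.

Equation (33) also gives
$$\frac d{d\tau}[(1-\beta)q]=2\ell_j-\frac z{2q}+\frac{1-\beta}2\dot q.$$
Integrate and sum over the blocks. Using $0\le\beta<1$, the monotonicity of $q$, and (35), we obtain
$$\frac\tau2\sum_j\frac{z_j}{q_j(\tau)}\le\bar q+4J(\tau).$$
By the Cauchy–Schwarz inequality and (35),
$$\zeta^2\le\sum_j\frac{z_j}{q_j(\tau)}\sum_jq_j(\tau)\le\frac2\tau\big(\bar q+4J(\tau)\big)^2.$$

*(c)* Equations (13) and (32) give the equation for $q$. Substituting it into (33) gives the equation for $\beta$.

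The right side of that equation is decreasing in $\beta$ and vanishes at $\beta^*=z/(s+\sqrt{s^2+z^2})<1$. So $\beta$ stays in $[0,\beta^*]$, and $q^2$ grows at most linearly. The solution is therefore global, and $\int_0^\infty q^{-2}\,d\tau=\infty$. It follows that $\beta\to\beta^*$. Substitution into $q\ell_j=s/(4(1-\beta))$ gives (15). ∎

### Proof of Theorem V.5

Choose $\mu\in(0,1/3]$ with $\tau^*M^*\succeq-(1-3\mu)I$. We may assume $\epsilon\le\mu$. Fix $\epsilon_0>0$ small enough that $\{m\in\mathcal W:\|m-w^*\|\le\epsilon_0\}$ is compact. Consider a limit run while
$$\|m-w^*\|\le\epsilon_0,\qquad\|\Lambda\|\le2\tau^*\|\Lambda^*\|+1,\qquad M\succeq-(1-\mu)I. \tag{36}$$
The constants below are independent of $b$ and $\delta$.

Equation (14) gives $\operatorname{tr}\Gamma\le4\ell/\mu$, so (13) gives $\|\dot m\|\le C\ell$. Since $X\succeq0$, we have $\|X\|\le C\operatorname{tr}(HX)=2C\ell$. Equation (12) then gives
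$$\|\dot\Lambda-\Lambda^*\|\le C(\ell+\|m-w^*\|).$$
After integration,
$$\|m-w^*\|+\|\Lambda-\tau\Lambda^*\|+\|M-\tau M^*\|\le C_1J(\tau).$$
Choose $J_*$ with $C_1J_*<\min(\epsilon_0,\epsilon/2)$. While $J\le J_*$, all inequalities in (36) hold strictly. For the last one, this follows from $(1+\mu)(1-3\mu)+\mu/2<1-\mu$. They therefore persist, and
$$\|M-\tau M^*\|\le\epsilon/2\qquad\text{while }J\le J_*. \tag{37}$$

*(a)* Up to time $(1-\epsilon)\tau^*$, equation (37) gives $M\preceq(1-\epsilon/2)I$. Hence $\ell\le\operatorname{tr}\Sigma/(2\epsilon)\le C_2/b$. If $b>C_2\tau^*/J_*$, then $J$ cannot reach $J_*$ in this interval, and the run stays inside $\mathcal K$.

*(b)* Suppose that $J<J_*$ and $\ell<L$ throughout the run. Since $\Sigma$ is positive definite on $\mathcal V_m$, equation (11) keeps $\lambda_{\max}(M)$ below one by a fixed margin depending on $b$ and $L$. Together with (36), this keeps the run inside a sufficiently large $\mathcal K$. It thus lasts until $(1+\epsilon)\tau^*$. At that time, (37) gives $\lambda_{\max}(M)\ge1+\epsilon/2$, a contradiction. ∎

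### Proof of Corollary V.5.1

At $m\in\mathcal W$, put $q_j=\|\theta_j\|^2-\alpha_j^2$ and $n_j=\|\theta_j\|^2+\alpha_j^2$. Write $\Lambda=\sum_j\beta_jQ_j$, where $Q_j$ rescales neuron $j$.

The visible space of this neuron is the orthogonal sum of $\theta_j^\perp$ and the line through $(\alpha_j^2\theta_j,\|\theta_j\|^2\alpha_j)$. The operator $P_mQ_jP_m$ has eigenvalue $1$ on the first space and $-q_j/n_j$ on the second.

At $w^*$ we have $q_j=0$. Hence $M^*\succeq0$, and its eigenvalue on $\theta_j^\perp$ is
$$\frac{\operatorname{tr}(Q_jZ)}{4\|\theta_j\|^2}=\frac{K-1}{4KN\|\theta_j\|^2}\sum_i\|\nabla_j^\perp f_i\|^2.$$
Thus Theorem V.5 applies, with $\tau^*=\gamma^2T^*$.

It remains to exclude the alternative $\ell\ge L$. Choose $\epsilon_0$ in (36) so that $|q_j|\le n_j/2$. The quantity $n_j^2-q_j^2$ is constant on $\mathcal W$, so $\dot n_j=q_j\dot q_j/n_j$. Equation (12) becomes
$$n_j\dot\beta_j=\tfrac12\operatorname{tr}(Q_jZ)-\operatorname{tr}(Q_jHX)+\tfrac12(1-\beta_jq_j/n_j)\dot q_j.$$
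Let $\sigma_j^\perp>0$ be the trace of $\Sigma$ on $\theta_j^\perp$. Substituting (31) and (32) gives
$$n_j\dot\beta_j=O(1)-\frac{\beta_j(1+q_j/n_j)}{2(1-\beta_j^2)}\,\sigma_j^\perp.$$
The last term repels $\beta_j$ from both $1$ and $-1$. So $\ell$ is bounded by a constant depending on $b$ while $J\le J_*$. Taking $L$ above this constant forces $J$ to reach $J_*$.

Both conclusions hold for every limit run. Since $J_t$ is nondecreasing and $\mathcal L_T=J_T/(\gamma T)$, tightness gives the stated bounds in probability, after enlarging $C$. ∎

### Proof of Theorem V.6

With projected EF, every sender satisfies
$$\|e'_{t+1}\|\le\sqrt{1-\delta}\,(\|e'_t\|+\|g'_t\|).$$
Applying this to the clients and then to the server shows that all memories and messages are $O(\gamma)$. The constant depends only on $\delta$ and on a bound for $\|g_{i,t}\|/\gamma$. This proves Assumption V.3 and the conclusion of Lemma V.2.

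Now $e_{t+1}=P_t(e_t+g_t)-c_t$ and $e_t\in\mathcal V_{w_{t-1}}$. Together with Lemma IV.1, this gives
$$v_{t+1}=v_t-g_t+(I-P_t)(e_t+g_t)=v_t-g_t+O(\gamma^2).$$
The extra term is absorbed by the error in (25) and by the $O(\gamma a)$ bound in (26). Hence the derivations of (27)–(29) and Step 2 apply unchanged. Moreover,
$$\Lambda_tm_t=(I-P_{m_t})(e_t-x_t)=O(\gamma+\|x_t\|^2).$$
This proves tightness, $\Lambda=0$, and $\ell=\frac14\operatorname{tr}\Sigma(m)$.

On a normalized network, (16) shows that block norms never decrease. Per-example gradients at $m_t$ are therefore no larger than at $w^*$, and $\operatorname{tr}\Sigma(m_t)\le\operatorname{tr}\Sigma(w^*)$. In particular, $\kappa$ is independent of $\mathcal K$ for small $\gamma$. Thus $q_j\le q_j(0)+\kappa^2\tau$, and the run lasts until $\bar\tau$. ∎

### Proof of Corollary V.6.1

Here $\bar\tau=\gamma^2T=NKb$ and $\sqrt T\,\mathcal L_T=J_T/\sqrt{NKb}$. In both cases, all limit runs stay in the interior of $\mathcal K$, so $\nu=T$ with probability tending to one.

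Theorem V.4(b) gives the lower bound. Theorem V.6 gives $J(\bar\tau)\le\frac14\bar\tau\operatorname{tr}\Sigma(w^*)=\sigma^2/4$, which gives the upper bound. ∎
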